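# From KKT Error Bounds to Growth of the Smoothed Duality Gap: The Optimal Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Li showed that, for smooth convex programs, a KKT error bound implies quadratic growth of the smoothed duality gap. We determine exactly how much growth an error bound guarantees. Consider a closed convex problem in Hilbert spaces, and suppose that near a saddle point the subdifferential residual is at least $\gamma$ times the distance to the saddle set. Then the $\xi$-smoothed gap centered at that point grows quadratically, on the same product of balls, with constant $\frac{\gamma}{2}\tanh\frac{\gamma}{\xi}$. No larger function of $(\gamma,\xi)$ is valid, even for smooth programs with two variables and one constraint. We also find the optimal growth function for every convex error-bound gauge, including Hölder gauges, and the optimal constant when the saddle point is unique.

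## 1 Introduction

Our model problem is the convex program

$$\min_{x\in\mathbb R^n}\ f(x)+h(x)\quad\text{subject to}\quad g(x)=(g_1(x),\dots,g_m(x))\le 0,\tag{1}$$

where $f$ and the $g_i$ are finite convex functions and $h$ is proper, closed and convex. We treat it within conjugate duality [13]. Let $\mathcal X,\mathcal Y$ be real Hilbert spaces, and let $P:\mathcal X\times\mathcal Y\to(-\infty,\infty]$ be proper, closed and convex. The associated primal-dual problem is

$$\min_x\max_y\ \mathcal L(x,y),\qquad \mathcal L(x,y)=\inf_w\{P(x,w)+\langle y,w\rangle\}.\tag{2}$$

For (1), take $P(x,w)=f(x)+h(x)$ if $g(x)\le w$, and $+\infty$ otherwise. This gives $\mathcal L(x,y)=f(x)+h(x)+g(x)^Ty$ for $y\ge0$. Equality and conic constraints also fit (2).

Write $z=(x,y)$. The saddle set is $\mathcal Z^\star=\{z:(0,-y)\in\partial P(x,0)\}$, and we assume throughout that it is nonempty. It is then the product $\mathcal X^\star\times\mathcal Y^\star$ of the primal and dual solution sets. The saddle value is denoted by $\mathcal L^\star$.

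Fercoq [8] introduced quadratic growth of the smoothed duality gap $G_\xi$ (Definition 2) as a condition for linear convergence of primal-dual methods. The closest earlier results are the following.

- The condition holds for linear programs [8] and quadratic programs [12]. It holds locally for classes of conic quadratic programs under strict complementarity [9].
- Liu and Li [11, Theorem 1] derive it for $L$-smooth convex programs from an error bound with constant $\gamma_\xi$ for a scaled KKT residual. On $\{\|z\|\le R\}$, their growth constant is
$$\gamma_\xi^2\min\Big\{\frac\xi4,\ \frac1{4\xi},\ \frac1{2L(1+\sqrt mR)}\Big\}.\tag{3}$$
- Aybat and Wang [2] derive growth of a self-centered smoothed gap from metric subregularity, for smooth nonlinear conic programs.
- Ding, Lu and Yang [5] prove that metric subregularity, growth of a localized smoothed gap, and uniform growth of the augmented Lagrangians are locally equivalent. They treat finite-dimensional conic programs and a class of composite programs.
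- For a single convex function, subregularity of the subdifferential is equivalent to quadratic growth, and modulus $\gamma$ gives growth constant $\gamma/2$; see [1, 6].

The qualitative implication is therefore known, also for many nonsmooth problems. To our knowledge, its optimal form is not. We prove the following.

1. An error bound with any convex gauge $\varphi$ implies growth by an explicit function $\Psi_\xi$, on the same product of balls (Theorem 1). For $\varphi(s)=\gamma s$, the growth is quadratic with constant $\frac\gamma2\tanh\frac\gamma\xi$. No smoothness is needed.
2. The function $\Psi_\xi$ is optimal for every gauge, every $\xi$ and every distance. The constant $\frac\gamma2\tanh\frac\gamma\xi$ stays optimal on arbitrarily small neighborhoods. It is also optimal over smooth programs with unrestricted smoothness constants (Theorem 2).
3. If the saddle point is unique and the error bound is linear in $\|z-z^\star\|$, the optimal constant is $\frac12\min\{\gamma,\gamma^2/\xi\}$, which is strictly larger (Proposition 2).

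Section 5 applies Theorem 1 to prices in linear Fisher markets.

## 2 Error Bound

**Definition 1.** *The KKT residual of (2) is*

$$r(z)=\inf\Big\{\sqrt{\|u\|^2+\|w\|^2}:\ (u,-y)\in\partial P(x,w)\Big\},\qquad\inf\emptyset=+\infty .$$

The inclusion says that $u$ is a subgradient of $\mathcal L$ in $x$ and $w$ is a supergradient in $y$. Thus $r$ is the residual used in metric subregularity of the saddle-point mapping.

A *gauge* is a convex function $\varphi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is continuous and strictly increasing, and $\varphi(s)/s$ is nondecreasing. The main examples are $\varphi(s)=\gamma s^p$ with $p\ge1$.

Fix $z^\star=(x^\star,y^\star)\in\mathcal Z^\star$ and $R\in(0,\infty]$, and put
$$\mathcal B_R=\{z:\|x-x^\star\|\le R,\ \|y-y^\star\|\le R\}.$$

**Assumption 1.** *There is a gauge $\varphi$ such that every $z\in\mathcal B_R$ satisfies*

$$\varphi(\operatorname{dist}(x,\mathcal X^\star))\le r(z),\tag{4a}$$
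$$\varphi(\operatorname{dist}(y,\mathcal Y^\star))\le r(z).\tag{4b}$$

Both parts follow from the usual error bound $\varphi(\operatorname{dist}(z,\mathcal Z^\star))\le r(z)$. They also follow from the error bound of [11].

**Proposition 1.** *Consider (1) with $h=0$ and differentiable $f,g$, and the scaled residual of [11],*
$$F_\xi(z)=\big([g(x)]_+,\ \ \nabla f(x)+\nabla g(x)^Ty,\ \ y-[y+g(x)/\xi]_+\big).$$
*Suppose that $\gamma_\xi\operatorname{dist}(z,\mathcal Z^\star)\le\|F_\xi(z)\|$ for all $z\in\mathcal B_R$ with $y\ge0$. Then Assumption 1 holds with $\varphi(s)=\gamma_\xi s/c_\xi$, where $c_\xi=\sqrt{1+\xi^{-2}}$.*

*Proof.* Here $(u,-y)\in\partial P(x,w)$ means
$$y\ge0,\quad w\ge g(x),\quad y^T(w-g(x))=0,\quad u=\nabla f(x)+\nabla g(x)^Ty.$$
Hence $[g_i(x)]_+\le|w_i|$. Treating $y_i>0$ and $y_i=0$ separately gives $|y_i-[y_i+g_i(x)/\xi]_+|\le|w_i|/\xi$. So $\|F_\xi(z)\|\le c_\xi r(z)$ when $y\ge0$, and $r(z)=\infty$ otherwise. □

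**Definition 2** ([8]). *For $\xi>0$, the smoothed duality gap centered at $z^\star$ is*

$$G_\xi(z;z^\star)=\sup_{\hat y}\Big\{\mathcal L(x,\hat y)-\frac\xi2\|\hat y-y^\star\|^2\Big\}-\inf_{\hat x}\Big\{\mathcal L(\hat x,y)+\frac\xi2\|\hat x-x^\star\|^2\Big\}.$$

The supremum is at least $\mathcal L^\star$ and the infimum is at most $\mathcal L^\star$, so the gap is well defined in $[0,\infty]$.

## 3 From Error Bound to Optimal Growth

As in [11, Lemma 2] and [5], we first separate the gap into a primal and a dual part. We express the parts through the functions

$$\Phi_{\rm p}(x,w)=P(x,w)+\langle y^\star,w\rangle-\mathcal L^\star,\qquad \Phi_{\rm d}(y,u)=P^*(u,-y)-\langle u,x^\star\rangle+\mathcal L^\star .$$

Both are closed and jointly convex. Since $P(x^\star,0)=\mathcal L^\star=-P^*(0,-y^\star)$, the Fenchel–Young inequality shows that both are nonnegative, with $\Phi_{\rm p}(x^\star,0)=\Phi_{\rm d}(y^\star,0)=0$. Definition 1 and $\partial P^*=(\partial P)^{-1}$ give

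$$(u,v)\in\partial\Phi_{\rm p}(x,w)\ \Longrightarrow\ r(x,y^\star-v)^2\le\|u\|^2+\|w\|^2,\tag{5a}$$
$$(w,v)\in\partial\Phi_{\rm d}(y,u)\ \Longrightarrow\ r(x^\star+v,y)^2\le\|w\|^2+\|u\|^2.\tag{5b}$$

**Lemma 1.** *For every $z$,*
$$G_\xi(z;z^\star)=\inf_w\Big\{\Phi_{\rm p}(x,w)+\frac{\|w\|^2}{2\xi}\Big\}+\inf_u\Big\{\Phi_{\rm d}(y,u)+\frac{\|u\|^2}{2\xi}\Big\}.$$

*Proof.* Let $\chi\not\equiv+\infty$ be an extended-real-valued convex function on a Hilbert space. Then
$$-\inf_a\Big\{\chi(a)+\frac\xi2\|a-c\|^2\Big\}=\inf_v\Big\{\chi^*(v)-\langle v,c\rangle+\frac{\|v\|^2}{2\xi}\Big\}.$$
For proper $\chi$, this is Fenchel's duality theorem, which applies because the quadratic is continuous. If $\chi$ takes the value $-\infty$, both sides are $+\infty$.

Apply the identity to $\chi=-\mathcal L(x,\cdot)$ and $c=y^\star$. Here $\chi^*(v)=P(x,-v)$ by biconjugation. Then apply it to $\chi=\mathcal L(\cdot,y)$ and $c=x^\star$. Here $\chi^*(u)=P^*(u,-y)$. Adding the two results proves the lemma. □

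For $d,q\ge0$, define

$$J(d,q)=\int_0^d\sqrt{[\varphi(s)^2-q^2]_+}\,ds,\qquad \Psi_\xi(d)=\min_{q\ge0}\Big\{J(d,q)+\frac{q^2}{2\xi}\Big\}.\tag{6}$$

The integrand is the slope in $x$ that the error bound forces at distance $s$ when the perturbation $w$ has norm $q$.

**Theorem 1.** *Under Assumption 1, for every $\xi>0$ and $z\in\mathcal B_R$,*

$$G_\xi(z;z^\star)\ \ge\ \Psi_\xi(\operatorname{dist}(x,\mathcal X^\star))+\Psi_\xi(\operatorname{dist}(y,\mathcal Y^\star)).\tag{7}$$

*In particular, if $\varphi(s)=\gamma s$, then*

$$G_\xi(z;z^\star)\ \ge\ \frac\gamma2\tanh\Big(\frac\gamma\xi\Big)\operatorname{dist}^2(z,\mathcal Z^\star).\tag{8}$$

*If only (4a) is assumed, the first term of (7) is a lower bound whenever $\|x-x^\star\|\le R$. If only (4b) is assumed, the second term is a lower bound whenever $\|y-y^\star\|\le R$.*

The proof takes three lemmas. The first borrows the test-function technique of viscosity solutions [3].

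Call a continuous function $K:[0,\infty)^2\to[0,\infty)$ a *test function* if:

- $K(\rho,q)$ is nondecreasing in $\rho$ and nonincreasing in $q$;
- $K(\rho,q)=0$ when $q\ge\varphi(\rho)$;
- where $q<\varphi(\rho)$, $K$ is differentiable (one-sidedly at $q=0$) and $\partial_1K>0$.

**Lemma 2.** *Let $\Phi\ge0$ be closed and convex on a product of two Hilbert spaces, with $\Phi(x^\star,0)=0$. Let $K$ be a test function, and suppose that $\Phi(x_0,w_0)<K(d,\|w_0\|)$ for some $x_0,w_0$ and $d\ge0$.*

*Then there exist $\theta\in(0,1)$, a point $(x,w)$ and $(u,v)\in\partial\Phi(x,w)$ such that, with $\rho=d-\|x-x_0\|$ and $q=\|w\|$,*

$$\rho>0,\qquad q<\varphi(\rho),\qquad\|x-x^\star\|\le\|x_0-x^\star\|,$$
$$\|u\|\le\theta\,\partial_1K(\rho,q),\qquad\|v\|\le\theta\,|\partial_2K(\rho,q)|.$$

*The last inequality is an equality if $q>0$.*

*Proof.* Choose $\theta\in(0,1)$ with $\Phi(x_0,w_0)<\theta K(d,\|w_0\|)$. Consider
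$$E(x,w)=\Phi(x,w)-\theta K(d-\|x-x_0\|,\|w\|)$$
on the weakly compact set $C=\{(x,w):\|x-x_0\|\le d,\ \|w\|\le\varphi(d)\}$. This set contains $(x_0,w_0)$, because $K(d,\|w_0\|)>0$.

The term $-\theta K$ is continuous and nondecreasing in each of the two norms. Hence $E$ is weakly lower semicontinuous and attains its minimum over $C$ at some $(x,w)$. The minimum is negative, so $K(\rho,q)>0$. Therefore $q<\varphi(\rho)$ and $\rho>0$, and $(x,w)$ lies in the interior of $C$.

Put $a=\theta\partial_1K(\rho,q)>0$ and $b=-\theta\partial_2K(\rho,q)\ge0$. For $(x',w')\in\operatorname{dom}\Phi$, let
$$\Delta_1=\|x'-x_0\|-\|x-x_0\|,\qquad\Delta_2=\|w'\|-\|w\|.$$
Compare $(x,w)$ with $(1-\tau)(x,w)+\tau(x',w')$ for small $\tau>0$. Convexity of $\Phi$ and of the norms, together with monotonicity of $K$, gives
$$E(x,w)\le(1-\tau)\Phi(x,w)+\tau\Phi(x',w')-\theta K(\rho-\tau\Delta_1,\ q+\tau\Delta_2).$$
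Subtracting $E(x,w)$, dividing by $\tau$ and letting $\tau\downarrow0$, we get
$$0\le\Phi(x',w')-\Phi(x,w)+a\Delta_1+b\Delta_2.$$
So $(x,w)$ minimizes the convex function $(x',w')\mapsto\Phi(x',w')+a\|x'-x_0\|+b\|w'\|$. By the sum rule, there is $(u,v)\in\partial\Phi(x,w)$ with
$$-u\in a\,\partial\|\cdot\|(x-x_0),\qquad -v\in b\,\partial\|\cdot\|(w).$$
This proves the claims on $\|u\|$ and $\|v\|$.

Finally, $-\langle v,w\rangle=bq\ge0$, so the subgradient inequality at $(x^\star,0)$ yields
$$0\ge\Phi(x,w)+\langle u,x^\star-x\rangle-\langle v,w\rangle\ge\langle u,x^\star-x\rangle .$$
If $x\ne x_0$, then $u$ is a positive multiple of $x_0-x$. In all cases, therefore, $\langle x_0-x,x-x^\star\rangle\ge0$, which implies $\|x-x^\star\|\le\|x_0-x^\star\|$. □

**Lemma 3.** *The function $J$ is a test function. For $q<\varphi(\rho)$,*
$$\partial_1J(\rho,q)=\sqrt{\varphi(\rho)^2-q^2},\qquad|\partial_2J(\rho,q)|\le\rho .$$

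*Proof.* Continuity, monotonicity, the vanishing property and the formula for $\partial_1J$ are immediate. Since $\partial_1J$ is jointly continuous, it remains to show that $\partial_2J$ exists and to bound it.

Let $s_t=\varphi^{-1}(t)$. The identity $\sqrt{A^2-q^2}=\int_q^A t(A^2-t^2)^{-1/2}dt$ for $A\ge q$, and Tonelli's theorem, give $J(\rho,q)=\int_q^{\varphi(\rho)}\nu(t)\,dt$, where

$$\nu(t)=\int_{s_t}^{\rho}\frac{t\,ds}{\sqrt{\varphi(s)^2-t^2}}=s_t\int_1^{\rho/s_t}\frac{t\,d\lambda}{\sqrt{\varphi(\lambda s_t)^2-t^2}}.\tag{9}$$

For $\lambda\ge1$ we have $\varphi(\lambda s_t)\ge\lambda t$, so the last integrand is at most $(\lambda^2-1)^{-1/2}$. By dominated convergence, $\nu$ is continuous on $(0,\varphi(\rho))$. Moreover,
$$0\le\nu(t)\le s_t\operatorname{arccosh}(\rho/s_t)\le\rho,$$
and the middle bound tends to $0$ as $t\downarrow0$. Thus $\partial_2J(\rho,q)=-\nu(q)$, with $\nu(0)=0$. □

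**Lemma 4.** *Under (4a),*
$$\Phi_{\rm p}(x,w)\ge J(\operatorname{dist}(x,\mathcal X^\star),\|w\|)\quad\text{for all }w\text{ and }\|x-x^\star\|\le R.$$
*Under (4b),*
$$\Phi_{\rm d}(y,u)\ge J(\operatorname{dist}(y,\mathcal Y^\star),\|u\|)\quad\text{for all }u\text{ and }\|y-y^\star\|\le R.$$

*Proof.* Suppose that the first claim fails at $(x_0,w_0)$. Apply Lemma 2 to $\Phi_{\rm p}$, with $K=J$ and $d=\operatorname{dist}(x_0,\mathcal X^\star)\le R$.

We have $\|x-x^\star\|\le R$, and Lemma 3 gives $\|v\|\le\rho\le R$. Hence $(x,y^\star-v)\in\mathcal B_R$. The triangle inequality gives $\operatorname{dist}(x,\mathcal X^\star)\ge\rho$. By (4a) and (5a),
$$\varphi(\rho)^2\le\|u\|^2+q^2\le\theta^2\big(\varphi(\rho)^2-q^2\big)+q^2<\varphi(\rho)^2,$$
a contradiction. The same argument applied to $\Phi_{\rm d}$, with (4b) and (5b), proves the second claim. □

*Proof of Theorem 1.* Both terms in Lemma 1 are nonnegative. Inserting Lemma 4 proves (7) and the two one-sided statements.

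Now let $\varphi(s)=\gamma s$ and $d>0$. In (6) we may restrict to $q\le\gamma d$ and write $q=\gamma d\operatorname{sech}t$, with $q=0$ corresponding to $t\to\infty$. Substituting $s=(q/\gamma)\cosh\tau$ in the integral gives
$$J(d,q)+\frac{q^2}{2\xi}=\frac{\gamma d^2}{2}\Big[\tanh t+\Big(\frac\gamma\xi-t\Big)\operatorname{sech}^2t\Big].$$
The derivative of the bracket is $2(t-\gamma/\xi)\operatorname{sech}^2t\,\tanh t$, so the minimum is at $t=\gamma/\xi$. Thus

$$\Psi_\xi(d)=\frac\gamma2\tanh\Big(\frac\gamma\xi\Big)d^2,\qquad\text{attained at }q=\gamma d\operatorname{sech}\frac\gamma\xi .\tag{10}$$

Since $\mathcal Z^\star=\mathcal X^\star\times\mathcal Y^\star$, (8) follows. □

**Comparison with (3).** In the setting of Proposition 1, the inequality $\tanh s\ge s/(1+s)$ shows that the growth constant on $\mathcal B_R$ is at least
$$\frac{\gamma_\xi^2}{2(\xi+\xi^{-1}+c_\xi\gamma_\xi)}.$$
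For fixed $\gamma_\xi$ and $\xi$, this does not change as $L$, $m$ or $R$ grows, whereas (3) tends to zero. When $L(1+\sqrt mR)$ is small, (3) can be the larger number. Our optimality claims concern bounds that depend only on $\xi$ and on the error bound for $r$.

**Corollary 1** (Hölder error bounds). *Let $\varphi(s)=\gamma s^p$ with $p>1$. Then*
$$\frac12\min\Big\{\frac{\gamma d^{p+1}}{p+1},\ \frac{\gamma^2d^{2p}}{(p+1)^2\xi}\Big\}\le\Psi_\xi(d)\le\min\Big\{\frac{\gamma d^{p+1}}{p+1},\ \frac{\gamma^2d^{2p}}{2\xi}\Big\}.$$
*For fixed $\xi$, $\Psi_\xi(d)\sim\gamma^2d^{2p}/(2\xi)$ as $d\downarrow0$.*

*Proof.* The upper bounds come from $q=0$ and $q=\varphi(d)$.

For the lower bound, let $d>0$ and $A=\int_0^d\varphi$. Since $\sqrt{[\varphi^2-q^2]_+}\ge\varphi-q$, we have $J(d,q)\ge[A-qd]_+$. The minimum of $[A-qd]_++q^2/(2\xi)$ is $A^2/(2\xi d^2)$ if $A\le\xi d^2$. Otherwise it is $A-\xi d^2/2\ge A/2$.

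For the asymptotics, fix $\lambda\in(0,1)$. If $q\le\lambda\varphi(d)$, then $J(d,q)\ge c\,d^{p+1}$ with $c>0$ independent of $d$. For small $d$, this exceeds $\gamma^2d^{2p}/(2\xi)$. The minimizer in (6) then satisfies $q>\lambda\varphi(d)$, so $\Psi_\xi(d)\ge\lambda^2\gamma^2d^{2p}/(2\xi)$. Let $\lambda\uparrow1$. □

The guaranteed local order is therefore $2p$, while for minimization of a single convex function it is $p+1$. The order $2p$ occurs for $\min\{0:\gamma|x|^p\le0\}$. There $r(z)\ge\gamma\operatorname{dist}^p(z,\mathcal Z^\star)$ and $G_\xi((x,0);0)=\gamma^2|x|^{2p}/(2\xi)$.

A different test function settles the case of a unique solution.

**Proposition 2.** *Suppose that $\mathcal Z^\star=\{z^\star\}$ and $\gamma\|z-z^\star\|\le r(z)$ on $\mathcal B_R$. Then, on $\mathcal B_R$,*
$$G_\xi(z;z^\star)\ge\tfrac12\min\{\gamma,\gamma^2/\xi\}\,\|z-z^\star\|^2 .$$
*The constant is optimal for all $\gamma,\xi>0$.*

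*Proof.* Repeat the proof of Lemma 4 with $\varphi(s)=\gamma s$ and $K(\rho,q)=[\gamma^2\rho^2-q^2]_+/(2\gamma)$. Lemma 2 gives $\|u\|\le\theta\gamma\rho$ and $\|v\|=\theta q/\gamma\le\rho$. The error bound at $(x,y^\star-v)$ now yields
$$\gamma^2\rho^2+\theta^2q^2\le\theta^2\gamma^2\rho^2+q^2,$$
which contradicts $q<\gamma\rho$. Hence $\Phi_{\rm p}(x,w)\ge K(\|x-x^\star\|,\|w\|)$ for $\|x-x^\star\|\le R$, and likewise for $\Phi_{\rm d}$.

The minimum of $K(d,q)+q^2/(2\xi)$ is attained at $q=0$ or $q=\gamma d$, so Lemma 1 gives the bound.

Both $\mathcal L=\frac\gamma2(x^2-y^2)$ and $\mathcal L=\gamma xy$ have $r(z)=\gamma\|z\|$. Their gaps are $\frac\gamma2\|z\|^2$ and $\frac{\gamma^2}{2\xi}\|z\|^2$, which proves optimality. □

## 4 Tightness of the Growth Bound

In every example of this section, $\mathcal Z^\star=\{0\}\times[0,\infty)$ and $z^\star=0$. The error bounds hold globally, and for the full distance to $\mathcal Z^\star$.

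**Theorem 2.** *Let $\xi,\gamma,\varepsilon>0$ and $\alpha=\frac\gamma2\tanh\frac\gamma\xi$.*

*(a) For every gauge $\varphi$ and $d>0$, there is a problem (2) on $\mathbb R\times\mathbb R$ with $\varphi(\operatorname{dist}(z,\mathcal Z^\star))\le r(z)$ for all $z$ and $G_\xi((d,0);0)=\Psi_\xi(d)$.*

*(b) There is a problem (2) on $\mathbb R\times\mathbb R$ with $\gamma\operatorname{dist}(z,\mathcal Z^\star)\le r(z)$ for all $z$ and*
$$\liminf_{x\downarrow0}\ G_\xi((x,0);0)/x^2\le\alpha+\varepsilon .$$

*(c) There is a program (1) with $n=2$, $m=1$, $h=0$ and Lipschitz continuous $\nabla f,\nabla g$, such that $\gamma\operatorname{dist}(z,\mathcal Z^\star)\le r(z)$ for all $z$ and $G_\xi(z;0)\le(\alpha+\varepsilon)\operatorname{dist}^2(z,\mathcal Z^\star)$ for some $z\notin\mathcal Z^\star$.*

*Proof.* **A template.** Let $S:\mathbb R\times[0,\infty)\to[0,\infty)$ be continuous, convex and nonincreasing in $w$, with $S(0,0)=0$. Suppose that

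$$\varphi(|x|)^2\le u^2+w^2\qquad\text{whenever }u\in\partial_xS(x,w).\tag{11}$$

Let $P=S$ for $w\ge0$ and $P=+\infty$ for $w<0$. Every $(0,y)$ with $y\ge0$ is a saddle point, because $P(x,w)+yw\ge0$. Monotonicity in $w$ gives $r(x,y)=\infty$ for $y<0$, and (11) gives $r(x,y)\ge\varphi(|x|)$. Hence $\mathcal Z^\star=\{0\}\times[0,\infty)$ and the global error bound holds. By Lemma 1,

$$G_\xi((x,0);0)\le S(x,w)+\frac{w^2}{2\xi}\qquad\text{for all }w\ge0.\tag{12}$$

**The extremal function.** Given $q>0$, put $\sigma=\varphi^{-1}(q)$ and $\psi=J(\cdot,q)$. The function $\psi$ is convex, nondecreasing and $C^1$, and it vanishes on $[0,\sigma]$. Define on $\mathbb R^2$
$$Q(x,w)=\psi\big(|x|+\sigma[1-w/q]_+\big).$$
This function is convex, even in $x$ and nonincreasing in $w$, with $Q(0,0)=0$.

We claim that $Q$ satisfies (11) for all real $w$. By symmetry, take $x>0$. Since $\partial_xQ$ is nonnegative and nonincreasing in $w$, the case $w<0$ follows from the case $w=0$. So let $w\ge0$ and $\lambda=\min\{w/q,1\}$.

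If $x\le\lambda\sigma$, then $\varphi(x)\le\lambda q\le w$. If $x>\lambda\sigma$, convexity of $\varphi^2$ gives
$$\varphi(x+(1-\lambda)\sigma)^2-\varphi(x)^2\ge\varphi(\sigma)^2-\varphi(\lambda\sigma)^2\ge q^2-w^2 .$$
Therefore $(\partial_xQ)^2\ge\varphi(x+(1-\lambda)\sigma)^2-q^2\ge\varphi(x)^2-w^2$, as claimed.

**(a)** Let $q$ attain the minimum in (6). By (9) with $\rho=d$,
$$\frac{\nu(t)}{t}\ge\int_{s_t}^d\frac{ds}{\varphi(s)}\to\infty\quad\text{as }t\downarrow0,$$
because $\varphi(s)\le s\varphi(d)/d$ on $[0,d]$. So the objective in (6) strictly decreases near $0$, and $q>0$.

Take $S=Q$. Then (12) at $(d,q)$ gives
$$G_\xi((d,0);0)\le J(d,q)+\frac{q^2}{2\xi}=\Psi_\xi(d).$$
Theorem 1 gives the reverse inequality.

For the remaining parts, build $\psi$ and $Q$ from $\varphi(s)=s$ and $q=\operatorname{sech}(\gamma/\xi)$. Then $Q(x,w)=\psi(|x|+[q-w]_+)$, and (10) says that

$$\gamma\psi(1)+\frac{\gamma^2q^2}{2\xi}=\alpha.\tag{13}$$

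Let $\delta\in(0,1/4)$.

**(b)** We superpose truncated copies of $Q$ at all scales. Let $\psi_\delta(s)=\int_0^{[s]_+}\min\{\psi',1/\delta\}$, and for $w\ge0$ put
$$T(x,w)=\psi_\delta(|x|+[q-w]_+-\delta^2),\qquad S_0(x,w)=\sum_{k\in\mathbb Z}\delta^{4k}\,T(\delta^{-2k}x,\delta^{-2k}w).$$
The $k$-th term lies between $0$ and $\delta^{2k-1}[|x|-\delta^{2k+2}]_+$, so the series converges locally uniformly. Each term is convex, even in $x$ and nonincreasing in $w$.

For $\delta\le x\le1/\delta$, we have $\partial_xT(x,w)=\min\{\partial_xQ(x-\delta^2,w),1/\delta\}$. Hence
$$(\partial_xT)^2+w^2\ge(1-\delta)^2x^2$$
on this range. Every $x>0$ satisfies $\delta\le\delta^{-2k}x\le1/\delta$ for some $k$, and the other terms of the series are nondecreasing in $x>0$. So $S_0$ satisfies (11) with gauge $(1-\delta)s$.

With $\kappa=\gamma/(1-\delta)$, the function $S(x,w)=\kappa S_0(x,w/\kappa)$ therefore fits the template with gauge $\gamma s$.

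At $(1,q)$, the terms of $S_0$ with $k<0$ vanish. The term $k=0$ is at most $\psi(1)$, and the remaining terms sum to at most $2\delta$. For $x=\delta^{2\ell}$ with $\ell\in\mathbb N$, reindexing gives $S_0(x,qx)=x^2S_0(1,q)$. So (12) with $w=\kappa qx$ yields

$$\frac{G_\xi((x,0);0)}{x^2}\le\kappa\big(\psi(1)+2\delta\big)+\frac{\kappa^2q^2}{2\xi}.\tag{14}$$

By (13), the right side tends to $\alpha$ as $\delta\downarrow0$.

**(c)** Let $Q_\delta$ be the Moreau envelope of $Q$ on $\mathbb R^2$ with parameter $\delta$. It is convex and even in its first variable, its gradient is Lipschitz, and $0\le Q_\delta\le Q$.

If $(a,b)=\nabla Q_\delta(x_1,w)$, then $(a,b)\in\partial Q(x_1-\delta a,w-\delta b)$. When $x_1\ne\delta a$, the formula for $Q$ gives $|b|\le|a|$, and (11) gives $|x_1-\delta a|\le\sqrt{a^2+w^2}+\delta|a|$. In all cases,

$$|x_1|\le(1+2\delta)\sqrt{a^2+w^2}.\tag{15}$$

Let $H_\eta(v)=\int_0^{\|v\|}\min\{s,\eta\}\,ds$ be the Huber function. For $x=(x_1,x_2)$, write $w=x_2/\delta$ and set
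$$f(x)=Q_\delta(x_1,w)+H_\delta(x),\qquad g(x)=\delta^{-2}H_{\delta^2}(w).$$
Both functions are convex and nonnegative, vanish at $0$, and have Lipschitz gradients. Also $f>0$ away from $0$, and $|w|-\delta^2\le g(x)\le|w|$. It follows that $\mathcal Z^\star=\{0\}\times[0,\infty)$.

For $y<0$ the residual is infinite. For $y\ge0$ it satisfies $r(z)^2=\|\nabla_x\mathcal L(z)\|^2+g(x)^2$, and we distinguish two cases.

- Let $\|x\|\le\delta$. Every summand of $\mathcal L(\cdot,y)$ is convex and minimized at $0$. Hence $\langle\nabla_x\mathcal L,x\rangle\ge\langle\nabla H_\delta(x),x\rangle=\|x\|^2$, and $r(z)\ge\|x\|$.
- Let $\|x\|>\delta$. The first coordinate of $\nabla_x\mathcal L$ is $a+\partial_1H_\delta(x)$, and these two terms do not have opposite signs. By (15), $\|x\|\le(1+3\delta)\sqrt{a^2+w^2}$. Therefore
$$r(z)\ge\sqrt{a^2+w^2}-\delta^2\ge\frac{\|x\|}{1+3\delta}-\delta\|x\|\ge(1-4\delta)\|x\|.$$

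Now multiply $f$ and $g$ by $\kappa=\gamma/(1-4\delta)$. This multiplies $r$ by $\kappa$, so the error bound holds with constant $\gamma$.

At $x=(1,\delta q)$ and $y=0$, the distance to $\mathcal Z^\star$ is at least $1$. The gap of the scaled program is $\kappa f(x)+\kappa^2g(x)^2/(2\xi)$, which is at most the right side of (14) with the present $\kappa$. By (13), a small $\delta$ completes the proof. □

## 5 Application: Fisher Equilibrium Problem

Consider a linear Fisher market with $m$ goods in unit supply. Consumer $i$ has budget $b_i>0$, with $\sum_ib_i=1$, and utility $U_i(x)=\sum_ja_{ij}x_{ij}$. The matrix $(a_{ij})$ is nonnegative and has no zero row or column. Equilibria exist, and they are the saddle points of the Eisenberg–Gale program [7]

$$\min_{x\ge0}\ -\sum_ib_i\log U_i(x)\quad\text{subject to}\quad\sum_ix_{ij}=1\ \text{ for all }j .$$

The multipliers $y$ are the prices. To put the program in the form (2), we perturb the right side to $1+w_j$.

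Liu, Huang, Li, Ge and Ye [10] proved quadratic growth on bounded sets, jointly in allocations and prices. The one-sided form of Theorem 1 lets us treat prices alone. The resulting local constant depends on the market only through $m$ and the smallest equilibrium price.

**Proposition 3.** *Let $z^\star$ be an equilibrium, $\mu=\min_jy_j^\star$ and $\gamma=\mu/(12m)$. For all $\xi>0$, all $x$ and all $y$ with $\|y-y^\star\|\le\mu/2$,*
$$G_\xi(z;z^\star)\ge\frac\gamma2\tanh\Big(\frac\gamma\xi\Big)\|y-y^\star\|^2 .$$

*Proof.* It suffices to prove $\gamma\|y-y^\star\|\le r(z)$ for these $z$. Indeed, the convex set $\mathcal Y^\star$ then equals $\{y^\star\}$, and (4b) holds with $R=\mu/2$. We use a cut argument on money flows, in the style of [4].

Let $(u,-y)\in\partial P(x,w)$. Then $x\ge0$, $U_i(x)>0$ and $\sum_ix_{ij}=1+w_j$. With $\beta_i=b_i/U_i(x)$ and $\pi_{ij}=y_j-u_{ij}$,

$$\pi_{ij}\ge\beta_ia_{ij},\qquad\text{with equality if }x_{ij}>0.\tag{16}$$

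In particular, $\sum_j\pi_{ij}x_{ij}=b_i$. At $z^\star$, these relations give $\mu>0$ and $\sum_jy_j^\star=1$.

Put $e=(\|u\|^2+\|w\|^2)^{1/2}$. If $e>\mu/4$, then $\|y-y^\star\|\le2e\le e/\gamma$. So assume $e\le\mu/4$, and set
$$\eta=4e/\mu,\qquad V_j=\sum_i\pi_{ij}x_{ij},\qquad\ell_j=\log(y_j/y_j^\star).$$
Since $y_j\ge\mu/2$, and $|\log(1+s)|\le2|s|$ for $|s|\le\frac12$,
$$|\log(\pi_{ij}/y_j)|\le\eta,\qquad|\log(V_j/y_j)|\le\eta+2e\le2\eta .$$

Draw an arc $j\to k$ if some consumer $i$ has $x_{ij}>0$ and $x^\star_{ik}>0$. Using (16) at both $z$ and $z^\star$,
$$\pi_{ij}/y_j^\star\le\beta_i/\beta_i^\star\le\pi_{ik}/y_k^\star .$$
Hence $\ell_j\le\ell_k+2\eta$ along every arc.

Fix $j$, and let $D$ be the set of goods reachable from $j$, including $j$. A consumer who buys from $D$ under $x$ buys only from $D$ under $x^\star$. Thus $\sum_{k\in D}V_k\le\sum_{k\in D}y_k^\star$. Some $k\in D$ then has $V_k\le y_k^\star$, and so $\ell_k\le2\eta$. A path of at most $m-1$ arcs from $j$ to $k$ gives $\ell_j\le2m\eta$.

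Next, let $D'$ be the set of goods from which $j$ is reachable, including $j$. A consumer who buys from $D'$ under $x^\star$ buys only from $D'$ under $x$. Some $k\in D'$ therefore has $V_k\ge y_k^\star$, and so $\ell_k\ge-2\eta$. A path from $k$ to $j$ gives $\ell_j\ge-2m\eta$.

Consequently,
$$|y_j-y_j^\star|\le\max\{y_j,y_j^\star\}\,|\ell_j|\le\tfrac32y_j^\star\cdot2m\eta=\frac{12me}{\mu}\,y_j^\star .$$
Since $\|y^\star\|\le1$, we obtain $\gamma\|y-y^\star\|\le e$. Taking the infimum over $(u,w)$ finishes the proof. □
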